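\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\gG}{\mathcal G}
\newcommand{\SSP}{\mathrm{SSP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Retro-count: approximating synthesis probabilities\\ in reaction graphs with cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successful synthesis probability (SSP) of a reaction graph is the chance that at least one of its synthesis plans works. Tripp et al.\ proved that computing SSP is NP-hard, using correlated outcomes and plans that reuse molecules. In this paper we determine the cost of approximating SSP for independent outcomes, in terms of the number $h$ of molecules that plans can reuse. We give an algorithm with relative error $\varepsilon$ whose running time is $2^{O(h)}$ times a polynomial in the input length and $1/\varepsilon$. The dependence on $h$ is optimal under the randomized exponential time hypothesis. In particular, there is a fully polynomial randomized approximation scheme whenever all plans are trees, even if the graph has cycles and reactions have many reactants. Earlier schemes covered acyclic graphs and single-reactant reactions separately.
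\end{abstract}

\section{Introduction}

A synthesis plan can fail because a reaction does not work or a starting material does not arrive. \citet{tripp} therefore proposed to score a reaction graph by its \emph{successful synthesis probability} (SSP). Their Theorem~3.1 states that SSP cannot be computed in polynomial time for arbitrary outcome distributions unless $P=NP$. They estimate it by direct sampling, which needs about $1/\SSP$ samples to give a relative guarantee. This can be exponential in the length of the plans.

The hard instances behind that theorem have two special features: purchases are perfectly correlated, and plans feed the same molecule into many reactions. The independent models in their experiments lack the first feature, and the derivation of their search algorithm assumes away the second (their Assumption~C.1). Recent counting algorithms handle the remaining case if the graph is acyclic \citep{meel} or if every reaction has one reactant \citep{ffg}. Reaction graphs need not satisfy either condition. Attaching a protecting group takes two reactants, and removing it closes a cycle.

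In this paper we replace the hardness theorem by matching upper and lower bounds. Section~\ref{sec:results} states them and reduces the upper bound to a theorem about monotone circuits. Section~\ref{sec:alg} presents the algorithm, \emph{retro-count}, which is our main contribution. Section~\ref{sec:related} compares it with earlier work, and Appendix~\ref{app} contains the proofs.

\section{Background: synthesis plans with independent outcomes}

A reaction graph $\gG$ has $N$ nodes, one for each molecule and reaction, and a target molecule $m_\star$. Each reaction has one product and a set of reactants. Cycles are allowed. We regard buying a molecule as a way of producing it from no reactants, and call reactions and purchases \emph{steps}. After discarding steps of probability zero, we number the steps $1,\dots,n$. Step $j$ works with rational probability $p_j\in(0,1]$, independently of the others. We write $X$ for the set of working steps and $\mu$ for its law and its marginals. Sets are identified with bit vectors.

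A \emph{plan} chooses one step for $m_\star$, and recursively one step for each molecule that is a reactant of a chosen step, without creating a cycle. Then
\[
\SSP=\Prob_{X\sim\mu}[X\text{ contains every step of some plan}].
\]
We use two inequalities for increasing events $E_1,\dots,E_k$ under a product measure. The \emph{Harris inequality} says that $\mu(\bigcap_iE_i)\ge\prod_i\mu(E_i)$ \citep{harris}. The \emph{BK inequality} says that $X$ has pairwise disjoint subsets $X_i\in E_i$ with probability at most $\prod_i\mu(E_i)$ \citep{bk}.

\section{The complexity of approximating SSP}\label{sec:results}

\subsection{New parameter: the number of reusable molecules}

A set $H$ of molecules is a \emph{reuse set} if, in every plan, each molecule outside $H$ is a reactant of at most one chosen reaction. Different plans may overlap arbitrarily, and members of $H$ may have syntheses of their own. Assumption~C.1 of \citet{tripp} implies that $H=\emptyset$ is a reuse set.

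\begin{theorem}\label{thm:main}
Suppose that outcomes are independent.
\begin{enumerate}
\item[(i)] Given $\gG$, a reuse set of size $h$ and $\varepsilon\in(0,1)$, a randomized algorithm returns a number in $[(1-\varepsilon)\SSP,\SSP]$ with probability at least $3/4$. Its running time is $2^{O(h)}$ times a polynomial in the input length and $1/\varepsilon$.
\item[(ii)] Under the randomized exponential time hypothesis, no randomized algorithm approximates SSP within a factor of $2$ in time $2^{o(h)}\poly(N)$.
\item[(iii)] For some constant $c>0$, approximating SSP within a factor of $2^{cN}$ is NP-hard when $h$ is unrestricted.
\end{enumerate}
Parts (ii) and (iii) hold for acyclic graphs with a known inventory, in which every reaction has at most two reactants and works with probability $1/2$.
\end{theorem}

The hypothesis in (ii) is that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables. Part (iii) implies the theorem of \citet{tripp}. Its factor is optimal up to $c$, since a non-zero SSP in that model lies in $[2^{-N},1]$.

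For $h=0$, part (i) is a fully polynomial randomized approximation scheme (FPRAS). Approximation is needed, because this case contains two-terminal network reliability, which is \#P-hard \citep{valiant}. Arbitrary correlations cannot be allowed either. In the 3-SAT reduction of \citet{tripp}, give each occurrence of a literal its own molecule, buyable exactly when the literal is true. The graph becomes a tree, and deciding whether $\SSP>0$ remains NP-hard.

\subsection{From reaction graphs to separated circuits}

A \emph{circuit} is an acyclic system of gates with an output gate $\out$. An input gate is labelled by a variable in $\{1,\dots,n\}$. Every other gate $v$ has a list of rules, each of the form $v\to a$ or $v\to ab$. A \emph{derivation} of $v$ is a tree obtained from $v$ by applying rules until all leaves are inputs. We delete gates and rules that appear in no derivation of $\out$.

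The \emph{monomial} of a derivation is the vector in $\mathbb N^n$ that counts the variables at its leaves. The derivation is \emph{supported} in $X$ if all these variables belong to $X$. Let $A$ be the event that some derivation of $\out$ is supported in $X$, and let $R=\mu(A)$. We order monomials lexicographically; this order is preserved by addition.

The circuit is \emph{separated} if for each $X\in A$ one can choose a derivation $T(X)$ of $\out$, with the least monomial among those supported in $X$, so that the following hold.
\begin{enumerate}
\item[(S1)] No variable appears twice in $T(X)$.
\item[(S2)] Suppose that $T(X)$ and $T(X')$ apply the same rule $v\to ab$ and have the same variables outside the subtree at $v$. Then no variable lies both below $a$ in $T(X)$ and below $b$ in $T(X')$.
\end{enumerate}
Other derivations may repeat variables freely. This matters because unrolling a cycle creates such derivations.

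\begin{theorem}\label{thm:circuit}
Given a separated circuit, probabilities $p_j$ and $\varepsilon\in(0,1)$, a randomized algorithm returns a number in $[(1-\varepsilon)R,R]$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proposition}\label{prop:compile}
Given $\gG$ with $\SSP>0$ and a reuse set of size $h$, one can construct a separated circuit with $R=\SSP$ in time $4^h\poly(N)$.
\end{proposition}

Whether $\SSP>0$ can be checked by forward chaining, so these two statements give Theorem~\ref{thm:main}(i).

\section{Retro-count: a particle algorithm to approximate SSP}\label{sec:alg}

Retro-count simulates a population of partial derivations, each with its own copy of the random outcomes. They can split, merge, appear and vanish. The rates depend on a guess for the unknown probability. If the guess is too high, the population stays small. If it is much too low, the population grows. This locates the probability within a polynomial factor, which we then reduce to $1+\varepsilon$.

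\subsection{Ingredients for a particle algorithm}

\paragraph{Pieces.}
A \emph{piece} is a pair $\theta=(v,u)$, where $v$ is a gate and $u$ is $v$, a descendant of $v$, or the symbol $\bot$. A derivation of $(v,\bot)$ is a derivation of $v$. For $u\ne\bot$, a derivation of $(v,u)$ is defined in the same way, except that one leaf is labelled $u$ and contributes no variable. Let $A_\theta$ be the event that some derivation of $\theta$ is supported in $X$, and put $R_\theta=\mu(A_\theta)$. Note that $R_\theta\ge w_0:=\prod_jp_j$.

The pieces $(u,u)$, and the pieces $(v,\bot)$ with $v$ an input, are \emph{terminal}. Their probabilities are known. The other pieces inherit rules from the circuit. A rule $v\to a$ gives $(v,u)\to(a,u)$, and a rule $v\to ab$ gives
\[
(v,u)\to(a,u)(b,\bot)\qquad\text{and}\qquad(v,u)\to(a,\bot)(b,u),
\]
whenever these pairs are pieces. Evaluating the rules decides membership in $A_\theta$ in polynomial time.

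A \emph{decomposition} of $\theta=(v,u)$ consists of a piece $\phi$ and a list of \emph{cofactors}, in one of two forms:
\begin{enumerate}
\item[(I)] $\phi=(v',u)$ with $v'\notin\{v,u\}$, and the single cofactor $(v,v')$;
\item[(II)] for $u\ne\bot$ and a rule $v'\to ab$ or $v'\to ba$, the piece $\phi=(u',\bot)$ and the cofactors $(v,v')$, $(a,u)$, $(b,u')$.
\end{enumerate}
Every piece reachable from $\theta$ by rules, other than $\theta$ and $(u,u)$, is the $\phi$ of some decomposition. Derivations of $\phi$ and its cofactors assemble into a derivation of $\theta$. Hence the Harris inequality gives
\begin{equation}\label{eq:harris}
R_\phi\prod_{\psi\text{ a cofactor}}R_\psi\le R_\theta .
\end{equation}
In the same way, $\prod_iR_{\theta_i}\le R_\theta$ for each rule $\theta\to\theta_1$ or $\theta\to\theta_1\theta_2$.

No gate appears twice in $T(X)$. Indeed, two appearances would have disjoint subtrees, whose monomials are non-zero and, by minimality, equal. This contradicts (S1). We say that $(v,u)$ \emph{occurs} in $X$ if $v$ appears in $T(X)$ and $u$ is $\bot$ or appears in the subtree at $v$. A rule between pieces, or a decomposition, occurs if all its pieces occur and $T(X)$ applies the underlying circuit rule, if there is one.

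\paragraph{Particles.}
There are two kinds of particle with \emph{head} $\theta$. We keep only those of positive weight.
\begin{itemize}
\item For $z\in A_\theta$, the particle $(\theta,z)$ has weight $w=\mu(z)$.
\item For a rule $\rho:\theta\to\theta_1\theta_2$ and $0\le j\le n$, let $y^1\in A_{\theta_1}$ and $y^2\in A_{\theta_2}$ agree beyond coordinate $j$. The particle $(\rho,j,y^1,y^2)$ has weight $w=\mu(y^1_{\le j})\mu(y^2_{\le j})\mu(y^1_{>j})$. For a unary rule, omit $y^2$.
\end{itemize}
The particles with a given label $\theta$ or $(\rho,j)$ form a \emph{class}. Let $M$ be the number of classes, which is polynomial.

Each class with head $\theta$ has total weight at most $R_\theta$. For $j=0$ this holds because $\bigcap_iA_{\theta_i}\subseteq A_\theta$. Passing from $j-1$ to $j$ cannot increase the weight. Once the other bits are fixed, the only change occurs when both events need bit $j$, and then $p_j$ becomes $p_j^2$.

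We add an empty symbol $o$. The \emph{ideal weights} are $\hat w(o)=1$ and $\hat w(x)=w(x)/R_\theta$ for $x$ with head $\theta$. Weights extend to pairs by multiplication.

\paragraph{Moves.}
A \emph{move} is a partition of the ordered pairs of symbols into blocks. We list the non-singleton blocks, writing $x\leftrightarrow x'$ for $\{(x,o),(x',o)\}$. A two-element block is present only if its particles exist.
\begin{enumerate}
\item For each $j$: $(\theta,z)\leftrightarrow(\theta,z')$, where $z'$ is $z$ with bit $j$ flipped.
\item For each $\rho$: $(\theta,z)\leftrightarrow(\rho,0,z,z)$.
\item For each $\rho$, $j$ and bits $c,c_1,c_2$: $(\rho,j-1,y)\leftrightarrow(\rho,j,\tilde y)$, where the common $j$th bit $c$ of $y$ is replaced by $c_1$ and $c_2$ in the two copies.
\item For each $\rho$: the blocks $\{((\rho,n,y^1,y^2),o),\ ((\theta_1,y^1),(\theta_2,y^2))\}$. For a unary rule the last particle is replaced by $o$.
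\item For each terminal $\theta$: one block, consisting of $(o,o)$ and all $((\theta,z),o)$.
\end{enumerate}

\paragraph{Routes.}
A \emph{route} is a finite rooted tree of particles. Each node $x$ carries a transition $(x,o)\to(x_1,x_2)$ within a block of some move, and its children are those $x_i$ that differ from $o$. Thus a route is a way of making its root vanish. A random route has \emph{congestion} at most $K$ for weights $\lambda$ if every pair $\xi$ is an endpoint of at most $K\lambda(\xi)$ transitions in expectation.

\begin{lemma}\label{lem:route}
Let the circuit be separated and let $X\sim\mu(\cdot\mid A)$. For each piece $\theta=(v,u)$ there is a random route, present exactly when $\theta$ occurs in $X$, with the following properties.
\begin{enumerate}
\item[(a)] Its root has the form $(\theta,z)$, and equals any given $x$ with probability at most $\hat w(x)$.
\item[(b)] Its congestion for $\hat w$ is at most $4M$.
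\item[(c)] Each of its heads is reachable from $\theta$, and is $\theta$, $(u,u)$, or the piece $\phi$ of a decomposition of $\theta$ that occurs in $X$.
\end{enumerate}
\end{lemma}

\paragraph{The overflow test.}
Take a finite set $\Sigma\ni o$, positive weights $\lambda$ with $\lambda(o)=1$, and $J$ moves on $\Sigma^2$. Start with $L$ slots, all holding $o$. In each of $U$ rounds, choose a move and an ordered pair of distinct slots uniformly at random. Resample the contents of those slots within their block, in proportion to $\lambda$. The run \emph{overflows} if at some time at least $L/2$ slots are non-empty.

\begin{lemma}\label{lem:test}
Let $K\ge1$ and $\Lambda\ge\max\{1,\log|\Sigma|,\log\lambda(\Sigma)\}$. Put $\zeta=1/(3072KJ)$, and take $L\ge1+2\Lambda/\zeta^2$ and $U=\lceil2JL\Lambda/\zeta^2\rceil$.
\begin{enumerate}
\item[(a)] If $\lambda(\Sigma\setminus\{o\})\le1/100$, the run overflows with probability at most $U5^{-L}$.
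\item[(b)] Suppose that some random route has congestion at most $K$ for $\lambda$, and that its root equals each $x$ with probability at most $\lambda(x)/32$. Then the run overflows with probability at least $1/2$.
\end{enumerate}
\end{lemma}

The lemma does not require the population to mix. Some particles may be true only because of a derivation that repeats variables, and we need no route for them.

\subsection{Retro-count: the complete algorithm}

The algorithm computes a lower bound $W_\theta$ on every $R_\theta$. Number the gates so that descendants come first. Process the pieces $(v,u)$ by increasing $v$, and for equal $v$ by decreasing $u$, with $\bot$ last. Every cofactor in a decomposition of $\theta$ then precedes $\theta$.

The \emph{test for $\theta=(v,u)$ at guess $t$} uses the particles whose heads are reachable from $\theta$, including $\theta$ itself. A particle with head $\phi$ gets weight $\lambda=\gamma_\phi w$, where
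\begin{equation}\label{eq:gamma}
\gamma_\theta=\frac1{100Mt},\qquad
\gamma_{(u,u)}=\frac1{100M},\qquad
\gamma_\phi=\frac1{100Mt}\max\prod_{\psi\text{ a cofactor}}W_\psi\quad\text{otherwise}.
\end{equation}
The maximum runs over the decompositions of $\theta$ with piece $\phi$. The parameters of the test and the number of repetitions are fixed in Appendix~\ref{app:alg}.

\begin{algorithm}[ht]
\caption{Retro-count}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a circuit and probabilities $p_1,\dots,p_n$
\STATE $W_\theta\gets R_\theta$ for every terminal piece $\theta$
\FOR{each other piece $\theta$, in the order above}
\STATE $t\gets1$
\WHILE{$t>w_0$ and no repetition of the test for $\theta$ at guess $t$ overflows}
\STATE $t\gets t/2$
\ENDWHILE
\STATE $W_\theta\gets t$
\ENDFOR
\RETURN $W_{(\out,\bot)}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
On a separated circuit, Algorithm~\ref{alg} runs in polynomial time. With probability at least $3/4$ its output lies in $[R/B,R]$, where $B$ is polynomial in $n$ and the circuit size.
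\end{proposition}

Theorem~\ref{thm:circuit} follows by running the algorithm on a conjunction of independent copies and taking a root.

\section{Related Work}\label{sec:related}

Two results are closest to Theorem~\ref{thm:main}(i). If all reactions have one reactant, SSP is directed two-terminal reliability. \citet{ffg} gave an FPRAS for this problem, following results for acyclic networks \citep{fg,amarilli}. \citet{chenliu} extended it to vertex-disjoint linkages between two terminal sets. If instead $\gG$ is acyclic and $h=0$, success is described by a decomposable (DNNF) circuit, for which \citet{meel} gave an FPRAS. Our case $h=0$ contains both two-terminal reliability and monotone DNNF circuits, although the specialized algorithms are much faster. We know of no earlier FPRAS for tree-shaped plans that allows cycles and branching together.

Condition (S1) is closely related to the read-once monotone circuits of \citet{jukna}. Our lower bounds use the standard method of amplifying an optimization gap into a counting gap; compare \citet{roth} for monotone formulas. Their role is to show that part (i) is tight.

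Several ingredients are borrowed. Learning the weights of auxiliary states is an idea of \citet{jsv}, and the first version of \citet{ffg} approached reliability in that spirit. Routes are a branching form of the flows of \citet{sinclair}. Duplicating coordinates one at a time comes from the proof of the BK inequality, and Lemma~\ref{lem:heal} is a sequential coupling in the manner of \citet{rosenblatt}. The population resembles the collision model of \citet{kac}. We analyse it with the pinning argument of \citet{montanari} and \citet{rt}.

\section{Discussion, Limitations, and Future Work}

For independent outcomes, reuse of molecules within a plan is what makes SSP hard to approximate. Cycles, branching and overlap between alternative plans cost only a polynomial factor.

The result is theoretical: the polynomial has a large degree, and we have not implemented the algorithm. It does not cover the Gaussian process models of \citet{tripp}. The reuse set is supplied as input, and must serve all plans at once. We leave open whether a constant bound on reuse within each single plan suffices for an FPRAS, and whether (S2) can be removed from Theorem~\ref{thm:circuit}.

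\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:compile}}

The circuit describes a depth-first traversal of a plan. It records which members of $H$ have been finished before and after each part of the traversal.

Let $e$ be a step with product $m$ and reactants $a_1,\dots,a_r$, where $r=0$ for a purchase. Let $x_e$ be an input labelled $e$. For $1\le d\le N$, $1\le i\le r$ and $S\subseteq S'\subseteq S''\subseteq H$, use the rules
\begin{align*}
\out&\to[m_\star,N,\emptyset,S],\\
[m,d,S,S'\cup(\{m\}\cap H)]&\to[e,r,d,S,S']&&\text{if }m\notin S',\\
[e,0,d,S,S]&\to x_e,\\
[e,i,d,S,S']&\to[e,i-1,d,S,S']&&\text{if }a_i\in S',\\
[e,i,d,S,S'']&\to[e,i-1,d,S,S']\;[a_i,d-1,S',S'']&&\text{if }d>1.
\end{align*}
This system is acyclic and has $4^h\poly(N)$ rules. Call an application of the second rule an \emph{expansion} of $m$. Read a derivation depth first, from left to right. When an expansion finishes, each reactant of its step already has a finished expansion. The condition $m\notin S'$ ensures that each member of $H$ is expanded at most once.

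\paragraph{The event and (S1).}
Given a derivation of $\out$, assign to each expanded molecule the step of its first finished expansion. This assignment is acyclic, so its part reachable from $m_\star$ is a plan. Call it the \emph{extracted} plan. Conversely, a depth-first traversal of any plan meets a molecule for a second time only if it lies in $H$ and is finished. It therefore gives a derivation that uses each step of the plan once. Thus $R=\SSP$.

Take a least derivation supported in $X$. The traversal of its extracted plan has a monomial that is no larger in any coordinate, so the two monomials are equal. We choose this traversal as $T(X)$. It satisfies (S1) and expands each molecule at most once.

\paragraph{Repeated expansions.}
We claim that if a derivation of $\out$ never expands a molecule twice on one root-to-leaf path, then it never expands a molecule twice at all.

In such a derivation, the expansion of a molecule that begins first also finishes first. Suppose that some expansion is not the first of its molecule. Choose the one that begins earliest, and let $m$ be its molecule. Then $m\notin H$ and $m\ne m_\star$. All expansions that begin earlier are first expansions. These include every expansion strictly above either of the first two expansions of $m$. Hence the steps of both parent expansions belong to the extracted plan. The two parents are different, since a reaction lists each reactant once. Being first expansions, they have different products. So $m$ is a reactant of two reactions of a plan, contradicting $m\notin H$.

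\paragraph{Condition (S2).}
Let $T(X)$ and $T(X')$ be as in (S2), and let the common binary rule belong to step $e$. In $T(X)$, replace the second subtree of this rule by the corresponding subtree of $T(X')$.

Consider a molecule expanded above the graft. Either it is the product of $e$, or its step is among the common outside variables. In both cases $T(X')$ expands it outside the grafted subtree, and therefore not inside it. So the new derivation repeats no expansion along a path. By the claim it repeats no variable, which proves (S2). \qed

\subsection{Proof of Lemma~\ref{lem:route}}

The route removes parts of $T(X)$ one after another. Knowing that a removed part was the least available one biases the other bits towards zero. The next lemma corrects this bias without destroying the part that remains.

\begin{lemma}\label{lem:heal}
Let $D$ be the intersection of $\{X\supseteq F\}$ with a decreasing event, and suppose that $\mu(D)>0$. There is a randomized map $X\mapsto Z$ on $D$ such that:
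\begin{enumerate}
\item[(a)] $Z\supseteq X\setminus F$;
\item[(b)] $Z_{\le j}$ depends only on $X_{\le j}$ and independent random seeds;
\item[(c)] if $X\sim\mu(\cdot\mid D)$, then for every $j\ge0$ the vector $Z_{>j}$ has law $\mu$ and is independent of $X_{\le j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in F$, draw $Z_j$ afresh with mean $p_j$. For $j\notin F$, put $q=\Prob[X_j=1\mid X_{<j},D]$. Lowering bit $j$ preserves $D$, so $q\le p_j$. If $X_j=1$, set $Z_j=1$. Otherwise set $Z_j=1$ with probability $(p_j-q)/(1-q)$. Every $Z_j$ then has conditional mean $p_j$ given $X_{<j}$ and all earlier seeds. This gives (c), and (a) and (b) hold by construction.
\end{proof}

Until the last paragraph of the proof, let $X\sim\mu$.

\paragraph{One configuration for each piece.}
A \emph{complement} of $\theta=(v,u)$ is a derivation of $(\out,v)$ together with a derivation of $u$, the latter omitted if $u=\bot$. Its monomial is the sum of the two monomials. Let $C_\theta$ be the event that some complement is supported in $X$. Since $C_\theta\cap A_\theta\subseteq A$, the Harris inequality gives
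\begin{equation}\label{eq:context}
\mu(C_\theta)R_\theta\le R.
\end{equation}
For $X\in C_\theta$, let $\kappa_\theta(X)$ be the least monomial of a supported complement. The \emph{cells} $D_\theta(\alpha)=\{\kappa_\theta=\alpha\}$ partition $C_\theta$. Each non-null cell has the form required by Lemma~\ref{lem:heal}, with $F$ the support of $\alpha$. Apply that lemma in each cell, with independent seeds for different pieces, and call the result $Z^\theta$. Conditionally on any of its cells, $Z^\theta$ has law $\mu$.

If $\theta$ occurs in $X$, its complement in $T(X)$ has monomial $\kappa_\theta(X)$. Otherwise we could exchange it for a smaller one. By (S1) and Lemma~\ref{lem:heal}(a), $Z^\theta$ then contains the variables of the piece $\theta$ of $T(X)$.

\paragraph{Splitting a configuration.}
Fix a rule $\rho:\theta\to\theta_1\theta_2$, and let $O_\rho$ be the event that it occurs. For a monomial $\alpha$, let $V_1(\alpha)$ be the set of variables that lie in the piece $\theta_1$ of $T(X')$ for some $X'\in O_\rho\cap D_\theta(\alpha)$. Let $V_2(\alpha)$ contain all other variables.

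All these $T(X')$ have the same monomial outside $v$, namely the least monomial of $(\out,v)$ supported in the support of $\alpha$. By (S2), the variables of their pieces $\theta_2$ therefore lie in $V_2(\alpha)$. For a unary rule, let $V_1(\alpha)$ contain every variable.

For $X\in D_\theta(\alpha)$, let $Y^i$ agree with $Z^\theta$ on $V_i(\alpha)$, and draw its other bits afresh from $\mu$. On $O_\rho$ the route proceeds as follows.
\begin{enumerate}
\item From $(\theta,Z^\theta)$, visit the particles $(\rho,j,y^1,y^2)$ with $y^i=(Y^i_{\le j},Z^\theta_{>j})$, for $j=0,\dots,n$.
\item Split into the particles $(\theta_i,Y^i)$.
\item In branch $i$, visit $(\theta_i,(Y^i_{\le j},Z^{\theta_i}_{>j}))$ for $j=n,\dots,0$, skipping steps that change nothing.
\end{enumerate}
These particles exist, because $Z^\theta$, $Y^i$ and $Z^{\theta_i}$ all contain the variables of the piece $\theta_i$ of $T(X)$. Branch $i$ ends at $(\theta_i,Z^{\theta_i})$. It continues with the rule for $\theta_i$ that occurs in $X$, or vanishes by move~5 if $\theta_i$ is terminal. Property (c) follows from the construction, and each piece and rule is used at most once.

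\paragraph{The first stage.}
Given a cell of $\theta$, each bit of $Z^\theta_{\le j}$ goes to exactly one copy, and the other copy gets a fresh bit. Hence, for each particle $x$ in class $(\rho,j)$,
\begin{equation}\label{eq:first}
\Prob[O_\rho,\ \text{stage 1 visits }x]\le\mu(C_\theta)\,w(x).
\end{equation}

\paragraph{The third stage.}
Write $i'=3-i$, and read $R_{\theta_{i'}}$ as $1$ for a unary rule. We claim that
\begin{equation}\label{eq:third}
\Prob\bigl[O_\rho,\ (Y^i_{\le j},Z^{\theta_i}_{>j})=z\bigr]\le\mu(C_\theta)\,R_{\theta_{i'}}\,\mu(z).
\end{equation}
Let $\mathcal D$ be the union of the cells $D_{\theta_i}(\beta)$ that meet $O_\rho$. Fix one of them and a point $X_0\in O_\rho$ in it. Then $\beta=\alpha+Q$, where $\alpha=\kappa_\theta(X_0)$ and $Q$ is the monomial of the piece $\theta_{i'}$ of $T(X_0)$. For a unary rule, $Q=0$. The support of $Q$ avoids that of $\alpha$ and, for a binary rule, lies in $V_{i'}(\alpha)$.

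Every $X$ in this cell has $\kappa_\theta(X)=\alpha$. Indeed, $\alpha$ is supported in $X$, and a smaller complement of $\theta$ would combine with $Q$ into a complement of $\theta_i$ smaller than $\beta$. This has two consequences.

First, throughout the cell $Z^\theta$ contains the support of $Q$. So the event
\[
E=\bigl\{X\in C_\theta,\ Z^\theta\cap V_{i'}(\kappa_\theta(X))\in A_{\theta_{i'}}\bigr\}
\]
holds on $\mathcal D$. For a unary rule, take $E=C_\theta$.

Second, $\alpha$ is constant on the cell. Thus $Y^i_{\le j}$ depends there only on $X_{\le j}$ and on randomness not used for $Z^{\theta_i}$. By Lemma~\ref{lem:heal}(c), applied in each cell of $\mathcal D$, the left side of \eqref{eq:third} is at most
\[
\Prob[X\in\mathcal D,\ Y^i_{\le j}=z_{\le j}]\,\mu(z_{>j})
\le\Prob[E,\ Y^i_{\le j}=z_{\le j}]\,\mu(z_{>j}).
\]
Now condition on a cell $D_\theta(\alpha)$, so that $Z^\theta\sim\mu$. The event $E$ depends only on the bits of $Z^\theta$ outside $V_i(\alpha)$, and has probability at most $R_{\theta_{i'}}$. The vector $Y^i$ is independent of those bits and has law $\mu$. Summing over $\alpha$ proves \eqref{eq:third}.

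\paragraph{Congestion.}
Conditioning on $A$ divides these bounds by $R$. The root is $(\theta,z)$ with probability at most $\mu(C_\theta)\mu(z)/R$, so \eqref{eq:context} gives (a). By \eqref{eq:context} and $\prod_iR_{\theta_i}\le R_\theta$, the bounds \eqref{eq:first} and \eqref{eq:third} become at most the ideal weight of the particle visited.

Summing over $(\rho,j)$, each particle $x$ is visited at most $(M+1)\hat w(x)$ times in expectation. Each visit makes $(x,o)$ an endpoint at most twice. A given binary rule splits into $(x_1,x_2)$ with probability at most $w(x_1)w(x_2)/R_\theta\le\hat w(x_1)\hat w(x_2)$, and there are at most $M$ rules. Finally, $(o,o)$ is an endpoint at most $M$ times. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:test}}

The chain is reversible for the distribution $\pi\propto\lambda^{\otimes L}$. Let $\nu_\tau$ be its law after $\tau$ rounds. This law is invariant under permutations of the slots.

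\paragraph{Part (a).}
The initial state has weight $1$, so reversibility gives $\nu_\tau(x_1,\dots,x_L)\le\prod_i\lambda(x_i)$. The states with at least $L/2$ non-empty slots have total weight at most $2^L100^{-L/2}=5^{-L}$. Take a union bound over the rounds.

\paragraph{Part (b).}
Suppose that the run overflows with probability less than $1/2$. We first find a distribution on $\Sigma$ whose square is almost invariant under every move.

Let $P_\sigma$ be the resampling kernel of move $\sigma$ on slots 1 and 2. It resamples from $\pi$ within blocks, so the chain rule for relative entropy gives
\[
\KL(\nu_\tau\|\pi)=\KL(\nu_\tau P_\sigma\|\pi)+\KL(\nu_\tau\|\nu_\tau P_\sigma).
\]
By convexity and the symmetry of the slots,
\[
\KL(\nu_{\tau+1}\|\pi)\le\KL(\nu_\tau\|\pi)-\frac1J\sum_\sigma\KL(\nu_\tau\|\nu_\tau P_\sigma).
\]
Initially $\KL(\nu_0\|\pi)=L\log\lambda(\Sigma)\le L\Lambda$. So for some $\tau<U$ the sum over $\sigma$ is at most $JL\Lambda/U\le\zeta^2/2$. Pinsker's inequality, $\|\nu-\nu'\|_1^2\le2\KL(\nu\|\nu')$, then gives
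\begin{equation}\label{eq:invariant}
\|\nu_\tau-\nu_\tau P_\sigma\|_1\le\zeta\qquad\text{for every }\sigma.
\end{equation}

Draw the slots from $\nu_\tau$. For $0\le k<L$, let $e_k$ be the entropy of slot 1 given $k$ other slots. These numbers are non-increasing and lie in $[0,\Lambda]$. Hence some $k\le L-2$ has $e_k-e_{k+1}\le\Lambda/(L-1)\le\zeta^2/2$.

Condition on the last $k$ slots. Let $\nu$ be the conditional law of slot 1, and let $\nu^{(2)}$ be that of slots 1 and 2. The conditional mutual information of these two slots is $e_k-e_{k+1}$. Pinsker's and Jensen's inequalities give $\E\|\nu^{(2)}-\nu\otimes\nu\|_1\le\zeta$. The kernel $P_\sigma$ neither reads nor changes the conditioned slots, so \eqref{eq:invariant} gives $\E\|\nu^{(2)}-\nu^{(2)}P_\sigma\|_1\le\zeta$. Therefore
\[
\Delta(\nu):=\sum_\sigma\|\nu\otimes\nu-(\nu\otimes\nu)P_\sigma\|_1
\]
has expectation at most $3J\zeta$, and exceeds $24J\zeta$ with probability at most $1/8$.

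Our supposition implies $\E\,\nu(o)\ge1/4$, so $\nu(o)\ge1/8$ with probability at least $1/7$. We may thus fix a distribution $\nu$ with $\nu(o)\ge1/8$ and $\Delta(\nu)\le24J\zeta$.

Define $f(x)=\nu(x)/(\nu(o)\lambda(x))$, so that $f(o)=1$, and extend $f$ to pairs by multiplication. Let $\bar f_\sigma(\xi)$ be the $\lambda$-average of $f$ over the block of $\xi$ in move $\sigma$. Then
\[
\sum_\sigma\sum_{\xi\in\Sigma^2}\lambda(\xi)\,|f(\xi)-\bar f_\sigma(\xi)|
=\frac{\Delta(\nu)}{\nu(o)^2}\le1536J\zeta=\frac1{2K}.
\]
Put $g=\max\{1-f,0\}$ on $\Sigma$. A transition $\xi=(x,o)\to\xi'=(x_1,x_2)$ in move $\sigma$ satisfies
\[
g(x)\le g(x_1)+g(x_2)+|f(\xi)-\bar f_\sigma(\xi)|+|f(\xi')-\bar f_\sigma(\xi')|,
\]
because $1-f(x_1)f(x_2)\le g(x_1)+g(x_2)$ and the two block averages coincide. Sum this over the route, using $g(o)=0$. The congestion bound shows that its root $x_0$ has $\E\,g(x_0)\le1/2$. Consequently
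\[
\frac12\le\E f(x_0)\le\frac1{32}\sum_x\lambda(x)f(x)=\frac1{32\,\nu(o)}\le\frac14,
\]
a contradiction. \qed

\subsection{Proofs of Proposition~\ref{prop:alg} and Theorem~\ref{thm:circuit}}\label{app:alg}

Let $\Phi$ be the total number of pieces and decompositions, which is polynomial. Set
\[
\delta=\frac1{2\Phi},\qquad B=\frac{6400M}{\delta},\qquad
\eta=\frac{\delta}{100MB^3},\qquad K=\frac{4M}{\delta\eta^2}.
\]
Every test has $|\Sigma|\le1+M4^n$ and $\lambda(\Sigma)\le1+1/w_0$, so $\Lambda$ can be taken polynomial in the input length. There are at most $I=M(1+\lceil\log_2(1/w_0)\rceil)$ tests. Repeat each one $r=\lceil\log_2(8I)\rceil$ times. Choose polynomial $L$ and $U$ as in Lemma~\ref{lem:test}, with $L$ large enough that $IrU5^{-L}\le1/16$.

Each round takes polynomial time. A block has at most two elements, except in move~5, where its weight is known and we sample from $\mu$ with at most one bit fixed. Rational probabilities can be simulated with fair bits, with total error probability at most $1/16$.

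\paragraph{Discarding rare pieces.}
This step belongs to the analysis only, and probabilities refer to $X\sim\mu(\cdot\mid A)$. Start with $\mathcal X=A$. Whenever some piece or decomposition occurs on a non-empty subset of $\mathcal X$ of probability less than $\delta$, delete that subset. Each piece or decomposition causes at most one deletion, so at least half of the probability remains.

Call a piece or decomposition \emph{common} if it occurs somewhere in the final set $\mathcal X$. It then occurs on a subset of $\mathcal X$ of probability at least $\delta$. The piece $(\out,\bot)$ is common, and so are the cofactors of a common decomposition.

When a decomposition of $\theta$ occurs, (S1) provides disjoint witnesses for $C_\theta$, $A_\phi$ and the cofactors. For a common decomposition, the BK inequality and \eqref{eq:context} therefore give
\begin{equation}\label{eq:bk}
\delta\le\frac{\mu(C_\theta)R_\phi\prod_\psi R_\psi}{R}\le\frac{R_\phi\prod_\psi R_\psi}{R_\theta}.
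\end{equation}

\paragraph{The invariant.}
We show that, unless a test errs,
\begin{equation}\label{eq:inv}
W_\theta\le R_\theta\ \text{ for every }\theta,\qquad W_\theta\ge R_\theta/B\ \text{ for every common }\theta.
\end{equation}
This holds for terminal pieces. Assume it for the pieces before $\theta$, and consider the test at guess $t$.

Suppose that $t\ge R_\theta$. By \eqref{eq:harris} and \eqref{eq:gamma}, every head in the test has $\gamma_\phi R_\phi\le1/(100M)$. So each class has $\lambda$-weight at most $1/(100M)$, and Lemma~\ref{lem:test}(a) applies. We count an overflow here as an error.

Suppose instead that $\theta$ is common and $t\le2R_\theta/B$. Take the route of Lemma~\ref{lem:route}, conditioned on $X\in\mathcal X$ and on the occurrence of $\theta$. The conditioning event has probability at least $\delta$.

Every head $\phi$ on this route has $\gamma_\phi R_\phi\ge\eta$. For $\theta$ and $(u,u)$ this is immediate. Any other head belongs to a common decomposition, with at most three cofactors, so \eqref{eq:bk} and \eqref{eq:inv} give
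\[
\gamma_\phi R_\phi\ge\frac{R_\phi\prod_\psi R_\psi}{100MtB^3}\ge\frac{\delta R_\theta}{100MtB^3}\ge\eta.
\]
Thus $\lambda\ge\eta\hat w$ on the route, and its congestion for $\lambda$ is at most $4M/(\delta\eta^2)=K$. Its root equals $x$ with probability at most
\[
\frac{w(x)}{\delta R_\theta}=\frac{100Mt}{\delta R_\theta}\lambda(x)\le\frac{\lambda(x)}{32}.
\]
By Lemma~\ref{lem:test}(b), some repetition overflows except with probability $2^{-r}$. We count that exception as an error too.

Without errors, the loop stops only when $t<R_\theta$ or $t\le w_0\le R_\theta$. For common $\theta$ it never halves a guess $t\le2R_\theta/B$. This proves \eqref{eq:inv} with the same $B$. The inaccuracy of earlier estimates enters only through $K$, so it lengthens the tests but does not accumulate.

The total error probability is at most $I2^{-r}+1/16+1/16\le1/4$. This proves Proposition~\ref{prop:alg}. \qed

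\paragraph{Reducing the error.}
Join $k$ copies of the circuit, on disjoint sets of variables, by a chain of binary rules. The new circuit accepts with probability $R^k$. Joining the chosen derivations of the copies gives a least derivation that satisfies (S1). Condition (S2) is inherited within each copy, and holds at the new rules because their two sides use disjoint variables.

Proposition~\ref{prop:alg} therefore gives $W\in[R^k/B_k,R^k]$, where $B_k\le(ks)^{O(1)}$ and $s\ge2$ bounds $n$ and the original circuit size. For a suitable $k=O(\varepsilon^{-1}\log(s/\varepsilon))$ we have $B_k^{-1/k}\ge1-\varepsilon/2$. Return $W^{1/k}$, rounded down with relative error at most $\varepsilon/2$. This proves Theorem~\ref{thm:circuit}, and with it Theorem~\ref{thm:main}(i). \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Take a graph with $s$ vertices, none isolated, and $q$ edges. Let $k$ be the size of its smallest vertex cover, and fix an integer $\ell\ge1$.

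For each vertex $i$, create molecules $a_{i,0},\dots,a_{i,\ell}$, with a reaction that makes each from the previous one. Also create molecules $c_0,\dots,c_q$. For each endpoint $i$ of the $j$th edge, add a reaction that makes $c_j$ from $c_{j-1}$ and $a_{i,\ell}$. The inventory consists of $c_0$ and all $a_{i,0}$, and the target is $c_q$. Every reaction works with probability $1/2$. The molecules $a_{i,\ell}$ form a reuse set of size $s$.

A plan chooses one endpoint of every edge, so there are $2^q$ plans. If the chosen endpoints form the cover $C$, the plan works with probability $2^{-q-\ell|C|}$. Taking the best plan for a lower bound and summing over plans for an upper bound gives
\begin{equation}\label{eq:vc}
\ell k\le-\log_2\SSP\le\ell k+q.
\end{equation}

For (ii), take $\ell=2q+3$. By \eqref{eq:vc}, an approximation within a factor of $2$ determines $k$. The supposed algorithm would thus solve vertex cover in time $2^{o(s)}$. This contradicts the randomized exponential time hypothesis, by the reductions of \citet{ipz}.

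For (iii), take the graph to be cubic. Then $q=3s/2$, $k\ge s/2$ and $N=s(2\ell+1)+3q+1\le8\ell s$. An approximation within a factor of $2^{cN}$ determines $k$ up to an additive error of
\[
\frac{q+cN}{\ell}\le\Bigl(\frac3\ell+16c\Bigr)k.
\]
Vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than $1$ \citep{ak}. Choosing a large constant $\ell$ and a small constant $c$ completes the proof. \qed

\end{document}
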